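# Local Computing in Server Free Federated Learning: Exact Rates, Algorithms, and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly how much local computing can accelerate federated learning (FL), both when the user equipments (UEs) wait for each global communication and when they compute through it. The losses are smooth and strongly convex with condition number $\kappa$, and are otherwise unrelated. With $M$ gradient steps per round, the best worst-case contraction factor per round is $1-1/\sqrt\kappa$ for $M=1$, $(\kappa+1-\sqrt{3\kappa+1})/\kappa$ for $M=2$, and $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for every $M\ge3$. Three local steps are therefore necessary and sufficient, whatever the condition number. If the UEs never wait and a communication lasts as long as $D\ge3$ gradient steps, the last factor is attained every $D+1$ steps, and this is optimal. We also give the exact rate for shorter latencies, and for unequal latencies when no single UE dominates. The rates are attained by explicit algorithms in which the access point only superposes analog signals. The lower bounds hold for all randomized first-order protocols, even those with an edge server and unlimited bandwidth.

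## I. Introduction

### A. Motivation

FL algorithms let each UE take several gradient steps between two communications [2], because computing is fast and communication is slow. Yang, Chen, and Quek [1] carried this idea to a wireless network whose access point (AP) has no processor and simply returns the superposition of what it hears.

The worst-case benefit of the local steps is not known. For unrelated local losses, $\Theta(\sqrt\kappa\log(1/\epsilon))$ rounds are necessary for a broad class of methods, and one accelerated step per round attains this order [5]. Bounds of this kind do not tell whether a second step is useful, or a hundredth. Existing local methods that reach this order take a number of steps per round that grows with $\kappa$ [10], [11]. This raises the first question.

**Question-1:** *What is the best rate that $M$ local steps per round can deliver, and is an edge server needed to reach it?*

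The second proposal in [1] is to keep the UEs computing while their signals are in transit. The speedup reported there grows with the latency, but it compares two particular algorithms. A designer also needs to compare the best algorithm that waits with the best one that does not.

**Question-2:** *What is the shortest run time when computing overlaps communication, and how much of the gain is due to the overlap?*

### B. Main Contributions

We answer both questions for smooth and strongly convex losses with exact gradients.

- We find the minimax error of every compute-and-wait schedule, up to a factor that is independent of the schedule (Theorem 1). The second and third local steps strictly improve the rate, and later steps add nothing. An algorithm with three complex step sizes matches the rate of FedSplit [12], which solves a local optimization problem in each round.
- We find the minimax rate of zero-wait training (Theorem 2). It has a threshold at a latency of three gradient steps. From there on, the full benefit of local computing costs only one step of run time per round trip.
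- We prove the lower bounds with one family of nonquadratic losses. They allow a server, randomization, and messages of any size. Since our algorithms are server free, an edge server cannot improve either rate.
- We obtain the exact speedup due to overlap. With a common latency $D\ge3$ it is at most $(D+3)/(D+1)$. With unequal latencies it can be of order $\sqrt N$ for $N$ UEs.

### C. Outline

Section II reviews earlier work and Section III gives the model. Sections IV and V treat compute-and-wait and zero-wait training. Section VI compares them, and Section VII concludes. The longer proofs are in the Appendix.

Norms are Euclidean, $\mathrm i$ is the imaginary unit, and a bar denotes complex conjugation.

## II. Related Works

*1) Local steps and latency:* Lower bounds of order $\sqrt\kappa\log(1/\epsilon)$ are due to Arjevani and Shamir [5] and Scaman et al. [6]. The latter name the extension to time delays as an open direction. Woodworth et al. [7], [8] give order-level bounds for stochastic optimization when a graph specifies which oracle answers each query may use. Our protocols are of that type.

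SCAFFOLD [9] corrects local steps by control variates. ProxSkip [10] reaches the order $\sqrt\kappa$ with about $\sqrt\kappa$ steps per round, and [11] lowers this to about $\kappa^{1/4}$. Particular algorithms with overlap are analyzed in [1], [3], [4], and unequal delays are studied in [21]. None of these works identifies an exact minimax rate.

*2) Exactly optimal first-order methods:* On one machine, the factor $1-1/\sqrt\kappa$ is attained by the triple momentum method [15] and by ITEM [16]. Drori and Taylor [17] proved it optimal. This is the case $M=1$ of Theorem 1, and we do not claim that rate as new.

Lemma 1 is the inequality behind these methods and the optimized gradient method [18]. Lemma 2 carries the exact zero-chain approach of [17] over to several UEs that discover a common space in different orders. Its proof uses a smoothed maximum of affine functions, a norm term, and a random rotation, which are standard tools; see [19].

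*3) Splitting and wave variables:* With exact proximal steps, Peaceman–Rachford splitting contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [13]. FedSplit [12] is its federated form. Moving strong convexity between the summands, which Algorithm 2 does implicitly, is optimized for two functions in [14]. The signals of Algorithm 2 are wave variables, which come from teleoperation and were applied to optimization with delays in [20].

## III. System Model

There are $N\ge2$ UEs. UE $n$ holds $f_n:\mathbb R^d\to\mathbb R$, and the goal is the minimizer $w^*$ of $f=\frac1N\sum_nf_n$.

**Assumption 1.** *Each $f_n$ is $\mu$-strongly convex and $\lambda$-smooth with $\kappa=\lambda/\mu>1$, and $\|\nabla f_n(0)\|\le1$.*

We scale the losses so that $\lambda-\mu=1$. Thus $\mu=1/(\kappa-1)$, and $\tau:=1/\sqrt\kappa$ satisfies $\mu(1-\tau^2)=\tau^2$. Put

$$\phi_n(x)=f_n(x)-\tfrac\mu2\|x\|^2,\qquad g_n^*=\nabla\phi_n(w^*),\qquad y_n^*=w^*-g_n^*.$$

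Each $\phi_n$ is convex and $1$-smooth, and $\sum_ng_n^*=-N\mu w^*$.

A *step* of UE $n$ evaluates $f_n$ and $\nabla f_n$ at one point and takes one unit of time. Its result is available to UE $n$ at once. We consider two timings for the other UEs.

- **Compute-and-wait.** In round $k=1,\dots,K$, every UE takes $M_k\ge1$ steps. All results then become available to everyone. With latency $D$, the round lasts $M_k+D$.
- **Zero-wait.** Every UE takes its $t$-th step between times $t-1$ and $t$, for $t=1,\dots,T$. The result of UE $n$ becomes available to everyone at time $t+D_n$, where $D_n\ge1$ is an integer. All three schedules in [1, Fig. 2] can be run within this timing.

**Definition 1.** *A protocol chooses the point of each step as a measurable function of a shared random seed and the results available to that UE. Its output $\hat w$ may depend on all results. The minimax error is*

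$$\mathcal E=\sup_d\ \inf_{\text{protocol}}\ \sup_{f_1,\dots,f_N}\mathbb E\|\hat w-w^*\|.$$

We write $\mathcal E_{\rm CW}(M_1,\dots,M_K)$ and $\mathcal E_{\rm ZW}(T)$ for the two timings.

Definition 1 allows any processing at an edge server. It also covers independent fading and interference, because the seed can simulate them. Our algorithms need much less: each UE sends one analog vector at a time, and the AP broadcasts a fixed multiple of the sum. We analyze them on a channel with compensated fading and no noise, and add interference in Corollary 3.

## IV. Optimal Server Free Training: Compute-and-Wait Version

Let $\rho_M$ be the unique root in $(0,1)$ of

$$\kappa(1-\rho)^2=\begin{cases}1,&M=1,\\ 1+2\rho,&M=2,\\ 1+2\rho+\rho^2,&M\ge3.\end{cases}\tag{1}$$

Explicitly,

$$\rho_1=1-\tau\ >\ \rho_2=1+\tau^2-\tau\sqrt{3+\tau^2}\ >\ \rho_3=\frac{1-\tau}{1+\tau}.$$

### A. Design

*1) Local training:* UE $n$ keeps a complex vector that estimates $\tau y_n^*+\zeta g_n^*$, where $\zeta$ lies on the unit circle. Each step moves $\zeta$ along a chord, and a round of $M$ steps contracts the error by $|\zeta_0-\tau|/|\zeta_M-\tau|$. One gradient pays for a chord of length at most $|\zeta_j-\tau|$. The best path runs from $1$ to $-1$, and it needs three chords.

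*2) Step sizes:* For unit complex numbers $\zeta_0,\dots,\zeta_M$, write

$$\eta_j=\zeta_j-\tau,\qquad A_j=|\eta_j|^2,\qquad \Delta_j=\zeta_{j-1}-\zeta_j,\qquad F_j=A_j-|\Delta_j|^2.$$

Let $B=1-\tau^2$. We choose the points as follows.

- For $M=1$, take $(A_0,A_1)=(B\rho_1,B/\rho_1)$ and $F_1=0$.
- For $M=2$, take $(A_0,A_1,A_2)=(B\rho_2,B,B/\rho_2)$ and $F_1=F_2=0$.
- For $M=3$, take $(\zeta_0,\dots,\zeta_3)=(1,e^{\mathrm i\vartheta},e^{2\mathrm i\vartheta},-1)$, where $\vartheta=\arccos\frac{1+\tau}2$.

Appendix B shows that the first two choices exist. Set $\theta_2=F_2/(2\sin2\vartheta)$ when $M=3$, and $\theta_j=0$ in all other cases.

*3) Global communication:* The complex vector is sent on the in-phase and quadrature components of $d$ orthonormal waveforms. From the superposition, each UE recovers a common model $w$ and its own control variate $v_n$.

> **Algorithm 1: Optimal compute-and-wait training**
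>
> In round 1, UE $n$ sets $y_n=-\nabla\phi_n(0)$ and $w=v_n=0$. In round $k\ge2$, with $M=\min\{M_k,3\}$, it does the following.
>
> 1. Set $c_n=(\tau-\mu\eta_0)w+\eta_0v_n$.
> 2. For $j=1,\dots,M$, with $g^-$ the previous gradient, compute
> $$x=\frac{A_{j-1}y_n+2\operatorname{Re}(\bar\Delta_jc_n)+F_jg^-}{A_j},\qquad g=\nabla\phi_n(x),$$
> $$y_n\leftarrow x-g,\qquad c_n\leftarrow c_n-\Delta_jg+\mathrm i\theta_j(g-g^-).$$
> 3. Transmit $c_n$ and receive $c=\frac1N\sum_mc_m$ from the AP.
> 4. Set $w=\operatorname{Re}\dfrac{c}{\tau-\mu\eta_M}$ and $v_n=\operatorname{Re}\dfrac{c_n-c}{\eta_M}$.
>
> The output is $w$.

### B. Analysis

Two lemmas serve both timings. The first gives the upper bounds. Define the gap

$$\psi_n(x)=\phi_n(x)-\phi_n(w^*)-\langle g_n^*,x-w^*\rangle-\tfrac12\|\nabla\phi_n(x)-g_n^*\|^2.$$

**Lemma 1.** *We have $\psi_n\ge0$. For any $x^-$ and $x$, let $g=\nabla\phi_n(x)$, $y=x-g$, and $y^-=x^--\nabla\phi_n(x^-)$. If $0\le A^-\le A$, then*

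$$A\psi_n(x)-A^-\psi_n(x^-)\le\big\langle g-g_n^*,\ Ay-A^-y^--(A-A^-)y_n^*\big\rangle.\tag{2}$$

*Proof.* A convex $1$-smooth function satisfies [22, Theorem 2.1.5]

$$\phi_n(x')\ge\phi_n(x)+\langle g,x'-x\rangle+\tfrac12\|\nabla\phi_n(x')-g\|^2.$$

This is equivalent to $\psi_n(x')-\psi_n(x)\ge\langle g-g_n^*,\ x'-\nabla\phi_n(x')-y\rangle$. Taking $x=w^*$ gives $\psi_n\ge0$. For (2), add the cases $x'=x^-$ and $x'=w^*$ with weights $A^-$ and $A-A^-$. ∎

The second lemma reduces the lower bounds to linear algebra.

**Lemma 2.** *Let $w^\circ,g_1^\circ,\dots,g_N^\circ$ lie in a real Hilbert space, with $\sum_n(g_n^\circ+\mu w^\circ)=0$. For each $n$, let $\mathcal K_{n,0}\subseteq\mathcal K_{n,1}\subseteq\cdots$ be finite-dimensional subspaces with dense union. Call $\mathcal K_{n,j}\ominus\mathcal K_{n,j-1}$ layer $j$ of UE $n$. Assume the following.*

*(a) If the result of step $i$ of UE $m$ is available for step $j$ of UE $n$, then $\mathcal K_{m,i}\subseteq\mathcal K_{n,j-1}$.*

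*(b) For each $n$, let $y_j$ and $g_j$ be the components of $w^\circ-g_n^\circ$ and $g_n^\circ$ in layer $j$. There are vectors $u_j\to0$, with $u_j$ in layer $j$, such that for all $j\ge1$,*

$$\langle u_j,u_j-g_j\rangle\ge0,\qquad\langle g_j-u_j,\ y_j+u_j\rangle=-\langle u_{j+1},y_{j+1}\rangle.\tag{3}$$

*Let $\Lambda\ge1+\|g_n^\circ\|+\|u_j\|$ for all $n$ and $j$. If a finite-dimensional subspace $\mathcal K$ contains $\mathcal K_{n,j}$ for every step $(n,j)$ that is performed, then $\mathcal E\ge\operatorname{dist}(w^\circ,\mathcal K)/\Lambda$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *There are constants $C_1,C_2>0$, depending only on $\kappa$, such that for all $N\ge2$ and all $M_1,\dots,M_K$,*

$$C_1\prod_{k=1}^K\rho_{M_k}\ \le\ \mathcal E_{\rm CW}(M_1,\dots,M_K)\ \le\ C_2\prod_{k=1}^K\rho_{M_k}.$$

*Algorithm 1 attains the upper bound in every dimension.*

*Proof.* See Appendix B. ∎

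**Remark 1.** *Two steps per round are never enough for the best rate, and three always are. The number three depends on neither $\kappa$, $N$, nor the target accuracy.*

**Remark 2.** *As $\kappa\to\infty$, $\sqrt\kappa\ln(1/\rho_M)$ tends to $1$, $\sqrt3$, and $2$ for $M=1$, $M=2$, and $M\ge3$. Local steps can thus halve the number of rounds of the optimal one-step method, without any similarity between the losses. They cannot do more.*

## V. Optimal Server Free Training: Zero-Wait Version

For $\rho\in(0,1)$ and an integer $D\ge1$, define

$$\Psi(\rho,D)=\begin{cases}\dfrac{(1-\rho^{D+1})^2}{4\rho^{D+1}},&\text{if }\rho^{D-1}(2-\rho^2)\le1\quad\text{(regime I)},\\[3mm]\dfrac{\rho^D+\rho^{-D}-3\rho+\rho^3}{\rho(4-\rho^2)},&\text{otherwise}\quad\text{(regime II)}.\end{cases}\tag{4}$$

The branches agree where they meet, as shown below. Each decreases strictly from $\infty$ to $0$ on $(0,1)$. Hence there is a unique $\rho\in(0,1)$ with

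$$\frac1N\sum_{n=1}^N\Psi(\rho,D_n)=\frac1{\kappa-1}.\tag{5}$$

This root will be the optimal contraction factor per unit of time.

### A. Design

By Lemma 1, one gradient step can stand in for a proximal step, provided that the gap $\psi_n$ is carried along in the potential function. The proximal parameter may be as large as $\rho^2/(1-\rho^2)$. A UE that never waits takes many steps per round trip, which makes this limit large enough for a pipelined splitting method.

For UE $n$, dropping the index, set

$$\beta=\rho^{D},\qquad\nu=\min\Big\{\rho\beta,\ \frac{\rho^2}{2-\rho^2}\Big\},\qquad a=\frac{1+\nu}{1-\nu},\qquad Q=\rho^2(a+1)^2-(a-1)^2,$$

$$m=\frac{a-1+\rho^2(a+1)}Q,\qquad r=\frac{2\rho a}Q,\qquad p=\frac r2\Big(\frac1\beta-\beta\Big),\qquad\Psi=\frac r2\Big(\frac1\beta+\beta\Big)-m.$$

Since $\nu<\rho$, we have $Q>0$ and $p>0$. Since $\nu\le\rho^2/(2-\rho^2)$, we have $a-1\le\rho^2a$.

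In regime I, $\nu=\rho\beta$, and substitution gives

$$m-r\beta=\frac{1-\nu}2,\qquad m-\frac r\beta=-\frac{1-\nu}{2\nu}.\tag{6}$$

In regime II, $a=1/(1-\rho^2)$, and

$$m=\frac{3-\rho^2}{4-\rho^2},\qquad r=\frac2{\rho(4-\rho^2)}.\tag{7}$$

In both cases $\Psi$ equals (4), which is therefore continuous in $\rho$. Let $P=\sum_np_n$.

> **Algorithm 2: Optimal zero-wait training**
>
> UE $n$ uses its first step to set $y_n=-\nabla\phi_n(0)$. It also sets $o_n=0$, and $s_n(t)=0$ for $t\le0$. At each time $t\ge1$, the AP broadcasts the superposition
> $$w(t)=\frac1P\sum_ns_n(t-D_n),$$
> and UE $n$ does the following.
>
> 1. Set $b_n=2p_nw(t)-s_n(t-D_n)$.
> 2. Solve for $(\omega,\gamma)$ the nonsingular system
> $$(p_n+\Psi_n)\omega+\gamma=b_n,\qquad\omega-(a_n+1)\gamma=o_n.$$
> 3. Transmit $s_n(t)=(p_n-\Psi_n)\omega-\gamma$, and set $z_n=\omega+(a_n-1)\gamma$.
> 4. Take step $t+1$:
> $$x=\frac{(a_n-1)y_n+z_n}{a_n},\qquad g=\nabla\phi_n(x),\qquad y_n\leftarrow x-g,\qquad o_n\leftarrow z_n-2a_ng.$$
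>
> The output is $w(T)$.

### B. Analysis

**Theorem 2.** *Let $\rho$ solve (5). Algorithm 2 satisfies $\|w(T)-w^*\|\le C_4\rho^T$ in every dimension. If*

$$2\max_np_n\le P,\tag{8}$$

*then for all $T\ge1$,*

$$C_3\rho^T\le\mathcal E_{\rm ZW}(T)\le C_4\rho^T.$$

*The constants $C_3,C_4>0$ depend only on $\kappa$ and the latencies.*

*Proof.* See Appendix C. ∎

**Remark 3.** *Condition (8) says that no UE outweighs all the others. It holds whenever each latency value is shared by at least two UEs. In particular, it holds for the common latency assumed in [1].*

### C. Special Cases

**Corollary 1.** *Let all latencies equal $D$. If $D\ge3$, the minimax factor per unit of time is*

$$\rho=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{1/(D+1)}.$$

*If $D=1$, it is $\sqrt{\rho_2}$.*

*Proof.* For $D\ge3$, regime I applies because $\rho^2(2-\rho^2)\le1$. Then (5) is the third case of (1) in the variable $\rho^{D+1}$. For $D=1$, regime II applies, and (5) becomes $\kappa(1-\rho^2)^2=1+2\rho^2$. ∎

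**Corollary 2.** *For fixed latencies and $\kappa\to\infty$,*

$$\frac1{\ln(1/\rho)}\sim\Big(\frac\kappa N\sum_n\ell(D_n)\Big)^{1/2},\qquad\ell(D)=\begin{cases}1+D^2/3,&D\le3,\\(D+1)^2/4,&D\ge3.\end{cases}$$

*Proof.* Here $\rho\to1$, so regime II eventually applies exactly when $D\le2$. Expanding (4) gives $\Psi(\rho,D)\sim\ell(D)\ln^2\rho$. ∎

**Corollary 3.** *If interference $\xi(t)$ is added to the broadcast $w(t)$, then Algorithm 2 satisfies*

$$\|w(T)-w^*\|\le C_4\rho^T+2\sum_{t=1}^T\rho^{T-t}\|\xi(t)\|.$$

*Proof.* See Appendix C. ∎

For the $\alpha$-stable interference of [1] with $\alpha>1$, the mean error therefore falls at the same rate until it reaches a floor proportional to $\mathbb E\|\xi\|$.

## VI. Comparison of the Two Timings

### A. Numerical Results

By Theorem 1, the best compute-and-wait exponent per unit of time is $\max_{M\le3}\ln(1/\rho_M)/(M+D)$. Varying $M$ between rounds does not improve it. Table I evaluates the formulas for a common latency. No simulation is involved.

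**Table I.** Optimal time to reduce the error by a factor $e$, in units of $\sqrt\kappa$, as $\kappa\to\infty$.

| Latency | $D=1$ | $D=2$ | $D=3$ | $D=4$ | $D\ge5$ |
|---|---|---|---|---|---|
| One step per round | 2 | 3 | 4 | 5 | $D+1$ |
| Best compute-and-wait | 1.732 | 2.309 | 2.887 | 3.464 | $(D+3)/2$ |
| Best $M$ | 2 | 2 | 2 | 2 | 3 |
| Zero-wait | 1.155 | 1.528 | 2 | 2.5 | $(D+1)/2$ |
| Speedup from overlap | 1.500 | 1.512 | 1.443 | 1.386 | $(D+3)/(D+1)$ |

### B. Discussions

*1) A common latency cannot be hidden:* For every $\kappa$ and $D\ge3$, zero-wait training has a strictly better exponent than every compute-and-wait schedule. The ratio is at most $(D+3)/(D+1)$, so the advantage fades as the latency grows. The run time of every protocol is proportional to $D$ in the worst case. The latency-free bound in [1, Corollary 1] describes a polynomially decaying noise term, and Theorem 2 shows that the optimization error cannot share this property.

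*2) Stragglers can be hidden:* Synchronous rounds pay for the largest latency. By Corollary 2, zero-wait training of ill-conditioned losses pays only for a root mean square. With two UEs of latency $D$ and the rest of latency 3, the speedup tends to $\sqrt{N/2}$ as $\kappa\to\infty$ and then $D\to\infty$.

*3) Scope:* The results are worst-case statements, and the lower bounds use a dimension that is large compared with the horizon. Further local steps may help when they average gradient noise, or when the losses are similar. We do not claim that the floor in Corollary 3 is optimal.

## VII. Conclusion

We have determined the minimax convergence rate of FL as a function of the local computing budget and the latency. Three steps per round exhaust the value of local computing. When the UEs never wait and the latency is at least three steps, the same contraction is obtained in one step plus one round trip. An AP that only superposes signals suffices in both cases. The exact rates remain open for unequal computing speeds, for a single UE that violates (8), and for unknown fading.

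## Appendix

### A. Proof of Lemma 2

*Step 1: The losses.* Fix $n$ and $\delta>0$. Let $\pi_j=\langle u_j,u_j-g_j\rangle\ge0$, and define

$$G_j=\operatorname{Proj}_{\mathcal K_{n,j-1}}g_n^\circ+u_j,\qquad q_j=\langle G_j,w^\circ-g_n^\circ\rangle+j\delta.$$

Then $G_j\in\mathcal K_{n,j}$, $\|G_j\|\le\Lambda-1$, and $G_j\to g_n^\circ$. By (3),

$$q_{j+1}-q_j=\langle g_j-u_j,y_j\rangle+\langle u_{j+1},y_{j+1}\rangle+\delta=\pi_j+\delta.$$

For $l>j$ we therefore have

$$q_l-q_j\ge\pi_j+\delta,\qquad G_l-G_j\perp\mathcal K_{n,j-1},\qquad\langle G_l-G_j,G_j\rangle=-\pi_j.\tag{9}$$

Take $J$ larger than the number of steps of any UE. Let $\mathcal H$ be a finite-dimensional subspace containing $w^\circ$, $\mathcal K$, and all $\mathcal K_{n,J}$. Let $U:\mathcal H\to\mathbb R^d$ be a uniformly random isometry, independent of the seed. Let $q_{\max}$ bound $|q_j|$ for all UEs and all $j\le J$, and take $R>q_{\max}+2\Lambda(\|w^\circ\|+\Lambda)$. For $j\le J$, set

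$$H_n^j(y)=\max\Big\{\max_{i\le j}\big(\langle UG_i,y\rangle-q_i\big),\ \Lambda\|y\|-R\Big\},$$

$$\phi_n^j(x)=\min_y\Big\{H_n^j(y)+\tfrac12\|x-y\|^2\Big\}.$$

The Moreau envelope $\phi_n^j$ is convex, $1$-smooth, and $\Lambda$-Lipschitz. Its gradient is $x-y$, where $y$ is the minimizer. The losses are $f_n=\phi_n^J+\frac\mu2\|\cdot\|^2$.

*Step 2: The minimizer.* The norm term is inactive when $\|y\|\le\|w^\circ\|+\Lambda$. By duality, $\nabla\phi_n^J(Uw^\circ)=UG$, where $G=\sum_i\alpha_iG_i$ and the probability vector $\alpha$ maximizes

$$\sum_i\alpha_i\big(\langle G_i,w^\circ\rangle-q_i\big)-\tfrac12\|G\|^2=\tfrac12\|g_n^\circ\|^2-\tfrac12\|G-g_n^\circ\|^2-\delta\sum_ii\alpha_i.$$

Comparison with $\alpha_J=1$ gives $\|G-g_n^\circ\|^2\le\|G_J-g_n^\circ\|^2+2J\delta$.

Given $\epsilon>0$, choose $J$ large and then $\delta$ small, so that this is at most $(\mu\epsilon)^2$ for every $n$. Since $\sum_n(g_n^\circ+\mu w^\circ)=0$, we get $\|\nabla f(Uw^\circ)\|\le\mu\epsilon$. Hence $\|w^*-Uw^\circ\|\le\epsilon$ for all $d$ and $U$.

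*Step 3: One step reveals one layer.* Put $R'=R+q_{\max}+\Lambda$. We claim that $\phi_n^J$ and $\phi_n^j$ have the same value and gradient at $x$ if

$$\|x\|\ge R'\qquad\text{or}\qquad\big\|\operatorname{Proj}_{\mathcal H\ominus\mathcal K_{n,j-1}}U^{\mathsf T}x\big\|\le\frac\delta{2\Lambda}.\tag{10}$$

Let $y$ be the minimizer defining $\phi_n^j(x)$. Since $H_n^J\ge H_n^j$, it suffices to show that $H_n^J(y)=H_n^j(y)$.

In the first case of (10), $\|y\|\ge R+q_{\max}$, and the norm term dominates every affine term.

In the second case, optimality gives $(1+\sigma)y=x-\sum_{i\le j}\alpha_iUG_i$ with $\sigma\ge0$ and $\alpha_i\in[0,1]$. Here we use that the norm term is inactive at $0$. For $j<l\le J$, (9) yields

$$(1+\sigma)\langle U(G_l-G_j),y\rangle=\langle G_l-G_j,U^{\mathsf T}x\rangle+\alpha_j\pi_j\le\delta+\pi_j\le q_l-q_j.$$

The right side is positive, so affine term $l$ does not exceed affine term $j$ at $y$. This proves the claim.

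*Step 4: Arbitrary protocols.* Consider a modified run in which step $j$ of UE $n$ is answered with $\phi_n^j$ in place of $\phi_n^J$. By (a) and induction, the point $x$ of that step depends only on the seed and $U|_{\mathcal K_{n,j-1}}$. Its result depends only on the seed and $U|_{\mathcal K_{n,j}}$.

Condition on the seed and $U|_{\mathcal K_{n,j-1}}$. The image of each unit vector in $\mathcal H\ominus\mathcal K_{n,j-1}$ is uniform on the unit sphere of a subspace of dimension at least $d-\dim\mathcal H$. If $\|x\|<R'$, the projection in (10) therefore has mean square at most $R'^2\dim\mathcal H/(d-\dim\mathcal H)$.

By Markov's inequality and a union bound, (10) holds at all steps with probability $1-o(1)$ as $d\to\infty$, uniformly over protocols. On this event, the true run equals the modified run.

The modified output $\hat w$ depends only on the seed and $U|_{\mathcal K}$. Write $w^\circ=w_\parallel+w_\perp$ with $w_\parallel\in\mathcal K$ and $w_\perp\perp\mathcal K$. By the same conditioning, the component of $Uw_\perp$ along $\hat w-Uw_\parallel$ tends to zero in probability. Thus $\|\hat w-Uw^\circ\|\ge\|w_\perp\|-o(1)$ with probability $1-o(1)$.

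For each protocol, some $U$ therefore gives an expected error of at least $\|w_\perp\|-\epsilon-o(1)$. Finally, replacing $f_n(x)$ by $f_n(\Lambda x)/\Lambda^2$ enforces $\|\nabla f_n(0)\|\le1$ and divides distances by $\Lambda$. Let $d\to\infty$ and then $\epsilon\to0$. ∎

### B. Proof of Theorem 1

*Step 1: The step sizes exist.* For $|\zeta|=1$, the quantity $|\zeta-\tau|^2=1+\tau^2-2\tau\operatorname{Re}\zeta$ takes every value in $[B\rho_3,B/\rho_3]$. So the prescribed $A_j$ can be realized.

If $A=|\zeta-\tau|^2$ and $A'=|\zeta'-\tau|^2$ for unit $\zeta,\zeta'$, expansion gives

$$\big(A'-|\zeta-\zeta'|^2\big)\big(A'-|\zeta-\bar\zeta'|^2\big)=\frac{AA'}{\tau^2}\Big(\frac A{A'}+\frac{B^2}A+A'-3-\tau^2\Big).$$

For $M=1$, the last bracket is $\rho_1^2+2B/\rho_1-3-\tau^2=0$. For both steps of $M=2$, it is $\rho_2+B/\rho_2-2-2\tau^2$, which vanishes by (1). Conjugating $\zeta_j$ when necessary, in the order $j=1,2$, gives $F_j=0$.

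For $M=3$, direct calculation gives

$$(A_0,\dots,A_3)=\big((1-\tau)^2,\ 1-\tau,\ (1-\tau)(1+\tau)^2,\ (1+\tau)^2\big),$$

with $F_1=F_3=0$ and $F_2=\tau(1-\tau)(2+\tau)$. Since $4\sin\vartheta\sin2\vartheta=(1-\tau)(1+\tau)(3+\tau)\ge F_2$, we have $0\le\theta_2\le2\sin\vartheta$.

In all three cases, $A_j$ increases with $j$ and $A_0/A_M=\rho_M^2$.

*Step 2: Local steps.* Fix a UE and a round. Let $\delta_j$ be the value of $c_n$ after step $j$ minus the target

$$c_j^*=\tau y_n^*+\zeta_jg_n^*=(\tau-\mu\eta_j)w^*+\eta_j\nabla f_n(w^*).$$

With $e=g-g_n^*$, the update reads $\delta_j=\delta_{j-1}-\Delta_je+\mathrm i\theta_j(g-g^-)$.

We have $2\tau\operatorname{Re}\Delta_j=A_j-A_{j-1}$ and $2\operatorname{Re}(\bar\Delta_j\zeta_{j-1})=|\Delta_j|^2$. Hence, with $c_n$ the value before the step,

$$\|\delta_{j-1}-\Delta_je\|^2=\|\delta_{j-1}\|^2-\big\langle e,\ 2\operatorname{Re}(\bar\Delta_jc_n)-(A_j-A_{j-1})y_n^*-|\Delta_j|^2g\big\rangle.\tag{11}$$

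Next we show that

$$\|\delta_j\|^2\le\|\delta_{j-1}-\Delta_je\|^2+F_j\langle e,g-g^-\rangle.\tag{12}$$

This is an equality unless $M=3$ and $j=2$. In that case $\delta_0$ is real, so $\operatorname{Im}\delta_1=(g^--g_n^*)\sin\vartheta$. Therefore

$$\operatorname{Im}(\delta_1-\Delta_2e)=e\sin2\vartheta-(g-g^-)\sin\vartheta.$$

The right side of (12) then exceeds the left by $\theta_2(2\sin\vartheta-\theta_2)\|g-g^-\|^2\ge0$.

Let $y^-$ and $y$ be the values of $y_n$ before and after the step. Combining (11), (12), and the definition of $x$ gives

$$\|\delta_j\|^2\le\|\delta_{j-1}\|^2-\big\langle e,\ A_jy-A_{j-1}y^--(A_j-A_{j-1})y_n^*\big\rangle.$$

Write $\psi_n$ for the gap at the latest point evaluated by UE $n$. By Lemma 1, $\|\delta_j\|^2+A_j\psi_n$ does not increase during the round.

*Step 3: Aggregation.* Between rounds, define

$$V=\mu(1+\mu)\|w-w^*\|^2+\frac1N\sum_n\big(\|v_n-\nabla f_n(w^*)\|^2+\psi_n\big).$$

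From $2\tau\operatorname{Re}\eta_j=1-\tau^2-A_j$ we get $|\tau-\mu\eta_j|^2=\mu(1+\mu)A_j$. Also, $\sum_nv_n=\sum_n\nabla f_n(w^*)=0$. So the average of $\|\delta_0\|^2+A_0\psi_n$ over the UEs equals $A_0V$.

At the end of the round, split the vectors $\delta_M$ into their mean over the UEs and the deviations from it. Taking real parts does not increase norms, so the average of $\|\delta_M\|^2+A_M\psi_n$ is at least $A_MV^+$, where $V^+$ is the new value of $V$. Thus

$$V^+\le\rho_M^2V.$$

Assumption 1 gives $\|w^*\|\le1/\mu$, $\|\nabla f_n(w^*)\|\le1+\kappa$, and $\psi_n(0)\le\frac12\|w^*\|^2$. After round 1, $V$ is therefore bounded in terms of $\kappa$. The missing factor $\rho_{M_1}\ge\rho_3$ is absorbed in $C_2$. This proves the upper bound.

*Step 4: The lower bound.* Extend the schedule by $M_k=1$ for $k>K$. To the steps of a round with $M$ steps, assign scalar triples $(y,g,u)$ as follows, where $\rho=\rho_M$ and $\varepsilon=1-\rho$.

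| | First step | Middle steps | Last step |
|---|---|---|---|
| $M=1$ | $(1,-\tau^2,-\tau)$ | none | same step |
| $M=2$ | $(2+\rho,\ -\varepsilon(2-\rho),\ -2\varepsilon)$ | none | $\rho\,(3,\varepsilon,-\varepsilon)$ |
| $M\ge3$ | $(1,-\tau,-\tau)$ | $(0,0,0)$ | $\rho\,(1,\tau,0)$ |

Every triple satisfies $u(u-g)\ge0$. Call $-uy$ its entry level and $(g-u)(y+u)$ its exit level. Within a round, each exit level equals the next entry level. The successive levels are

- $\tau,\ \tau\rho^2$ for $M=1$;
- $2\varepsilon(2+\rho),\ 3\varepsilon\rho^2,\ 2\varepsilon(2+\rho)\rho^2$ for $M=2$;
- $\tau,\ 0,\dots,0,\ \tau\rho^2$ for $M\ge3$.

Scale the triples of round $k$ so that its first entry level is $\prod_{i<k}\rho_{M_i}^2$. The levels then match across rounds as well, which is (3).

Each round also satisfies the balance identity

$$\sum_{\text{steps}}(y+g)(g+\tau^2y)=0.\tag{13}$$

For $M=1$, the second factor vanishes. For $M=2$, both first factors equal $\rho(4-\rho)$ before scaling, and the second factors sum to $2\tau^2(1+2\rho)-2\varepsilon^2=0$. For $M\ge3$, the sum is $\tau\rho^2(1+\tau)^2-\tau(1-\tau)^2=0$.

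Collect the values of $y+g$ at the first and last steps of round $k$ in $\mathsf w_k\in\mathbb R^2$, and those of $g$ in $\mathsf g_k$. For $M_k=1$, the second coordinates are zero. Since $g+\mu(y+g)=(1+\mu)(g+\tau^2y)$, identity (13) says that $\mathsf g_k+\mu\mathsf w_k\perp\mathsf w_k$.

In $\mathbb R^3$, choose a unit vector $e_0$ and unit vectors $e_1,\dots,e_N\perp e_0$ with $\sum_ne_n=0$. Let $I_{n,k}:\mathbb R^2\to\mathbb R^3$ be the isometry that sends $\mathsf w_k/\|\mathsf w_k\|$ to $e_0$ and a fixed unit normal of $\mathsf w_k$ to $e_n$. In the Hilbert space $\bigoplus_{k\ge1}\mathbb R^3$, define

$$w^\circ=(\|\mathsf w_k\|e_0)_k,\qquad g_n^\circ=(I_{n,k}\mathsf g_k)_k.$$

Then $\sum_n(g_n^\circ+\mu w^\circ)=0$.

Let $\mathcal K_{n,0}=\{0\}$. If step $j$ ends round $k$, let $\mathcal K_{n,j}$ be the first $k$ blocks. For any other step of round $k$, let it be the span of the first $k-1$ blocks and the vector $I_{n,k}(1,0)$ in block $k$. Condition (a) holds, and the triples are the components required in (b).

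The blocks decay at least geometrically, so $\Lambda$ can be chosen to depend only on $\kappa$. With $\mathcal K$ the first $K$ blocks, $\operatorname{dist}(w^\circ,\mathcal K)\ge\|\mathsf w_{K+1}\|$. This is a positive constant, depending only on $\kappa$, times $\prod_{k\le K}\rho_{M_k}$. Lemma 2 completes the proof. ∎

### C. Proofs of Theorem 2 and Corollary 3

*Step 1: An identity at each UE.* Drop the index $n$. The vectors $b$, $o$, $s(t)$, and $z$ in lines 2 and 3 of Algorithm 2 are linear forms in $(\omega,\gamma)$. A tilde denotes such a form minus its value at $(w^*,g_n^*)$. Put

$$S=r^2\|\tilde\omega\|^2-\|m\tilde\omega-\tilde\gamma\|^2.$$

We have $p+\Psi=r/\beta-m$, $p-\Psi=m-r\beta$, and $Q(r^2-m^2)=1-\rho^2$. Expansion gives

$$\beta\|\tilde b\|^2-\frac1\beta\|\tilde s(t)\|^2=\frac{2p}rS,\qquad\|\tilde z\|^2-\rho^2\|\tilde o\|^2=QS=\frac{2\rho a}rS.$$

With $\chi=1/(\beta\rho a)$, it follows that

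$$\frac1p\big(\beta^{-2}\|\tilde s(t)\|^2-\|\tilde b\|^2\big)+\chi\big(\|\tilde z\|^2-\rho^2\|\tilde o\|^2\big)=0.\tag{14}$$

*Step 2: The gradient step.* Let $e=g-g_n^*$, and mark updated values by a plus sign. Then $\tilde o^+=\tilde z-2ae$. Lemma 1 with $(A^-,A)=(a-1,a)$ gives

$$a\psi^+-(a-1)\psi\le\langle e,\tilde z-ae\rangle.$$

Multiplying by $4a$ and using $a-1\le\rho^2a$, we obtain

$$\|\tilde o^+\|^2+4a^2\psi^+\le\|\tilde z\|^2+4a^2\rho^2\psi.\tag{15}$$

*Step 3: The AP.* By (5), $\sum_n\big((p_n-\Psi_n)w^*-g_n^*\big)=Pw^*$. Hence

$$w(t)-w^*=\frac1P\sum_n\tilde s_n(t-D_n),\qquad\tilde b_n=2p_n\big(w(t)-w^*\big)-\tilde s_n(t-D_n).$$

Expanding the squares gives

$$\sum_n\frac{\|\tilde b_n\|^2}{p_n}=\sum_n\frac{\|\tilde s_n(t-D_n)\|^2}{p_n}.\tag{16}$$

*Step 4: The potential.* With $o_n$ and $\psi_n$ taken after step $t$, define

$$W(t)=\sum_n\Big[\frac1{p_n}\sum_{j=0}^{D_n-1}\rho^{-2j}\|\tilde s_n(t-D_n+j)\|^2+\chi_n\rho^2\big(\|\tilde o_n\|^2+4a_n^2\psi_n\big)\Big].$$

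The inner sums telescope in $\rho^{-2}W(t+1)-W(t)$. By (14) and (15),

$$\rho^{-2}W(t+1)\le W(t)+\sum_n\frac{\|\tilde b_n\|^2-\|\tilde s_n(t-D_n)\|^2}{p_n}.\tag{17}$$

By (16), $W(t+1)\le\rho^2W(t)$. The Cauchy–Schwarz inequality gives $\|w(t)-w^*\|^2\le W(t)/P$. Assumption 1 bounds $W(1)$ as in Appendix B. This proves the upper bound.

With interference, $\tilde b_n$ gains the term $2p_n\xi(t)$, and (17) still holds. The triangle inequality and (16) then give

$$\sqrt{W(t+1)}\le\rho\big(\sqrt{W(t)}+2\sqrt P\,\|\xi(t)\|\big).$$

Since $\|w(T)-w^*\|\le\sqrt{W(T)/P}+\|\xi(T)\|$, Corollary 3 follows.

*Step 5: The lower bound.* By (8), the $p_n$ are the side lengths of a closed planar polygon, possibly degenerate. So there are unit vectors $e_n\perp e_0$ in $\mathbb R^3$ with $\sum_np_ne_n=0$. Put $e_n^\pm=(e_0\pm e_n)/\sqrt2$. In $\bigoplus_{t\ge1}\mathbb R^3$, define

$$w^\circ=\big(\sqrt2\,\rho^te_0\big)_t,\qquad g_n^\circ=\big(\sqrt2\,\rho^t(p_ne_n-\Psi_ne_0)\big)_t.$$

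By (5), $\sum_n(g_n^\circ+\mu w^\circ)=0$.

Let $\mathcal K_{n,j}$ be the span of the first $j$ blocks and the vectors $e_n^-$ in blocks $j+1,\dots,j+D_n$. The result of step $i$ of another UE $n'$ is available for step $j$ only if $i+D_{n'}\le j-1$, so (a) holds.

Layer $j$ contains $e_n^+$ in block $j$ and $e_n^-$ in block $j+D_n$. Its remaining direction is orthogonal to $w^\circ$ and $g_n^\circ$. In the first two coordinates, the components of $w^\circ$ and $g_n^\circ$ are $\rho^j\mathsf w$ and $\rho^j\mathsf g$, where

$$\mathsf w=(1,\beta),\qquad\mathsf g=(m-r\beta,\ m\beta-r)=(mI-rX)\mathsf w,$$

and $X$ swaps the two coordinates. Let $\mathsf y=\mathsf w-\mathsf g$. For (b), it suffices to take $u_j=\rho^j\mathsf u$ with

$$\langle\mathsf u,\mathsf u-\mathsf g\rangle\ge0,\qquad\langle\mathsf g-\mathsf u,\mathsf y+\mathsf u\rangle=-\rho^2\langle\mathsf u,\mathsf y\rangle.\tag{18}$$

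*Regime I.* By (6), $\mathsf g=\frac{1-\nu}2(1,-1/\rho)$ and $\mathsf y=\frac{1+\nu}2(1,1/\rho)$. Take $\mathsf u=(0,\mathsf g_2)$. The first product in (18) is zero, and both sides of the equality are $(1-\nu^2)/4$.

*Regime II.* By (7),

$$\mathsf y=\frac{(\rho I+2X)\mathsf w}{\rho(4-\rho^2)}.$$

Hence $\mathsf w=\rho(2X-\rho I)\mathsf y$ and $\mathsf g=-(I-\rho X)^2\mathsf y$. Take $\mathsf u=(\rho X-I)\mathsf y$. Then $\mathsf y+\mathsf u=\rho X\mathsf y$ and $\mathsf u-\mathsf g=\rho X\mathsf u$, which gives the equality in (18). Moreover, $\langle\mathsf u,\mathsf u-\mathsf g\rangle=2\rho\,\mathsf u_1\mathsf u_2$, and

$$\rho(4-\rho^2)\,\mathsf u=\big(\rho-(2-\rho^2)\beta,\ \ \rho\beta-(2-\rho^2)\big).$$

The first coordinate is negative by the definition of regime II, and the second is always negative. Thus (18) holds.

Finally, let $\mathcal K$ be the first $T+\max_nD_n$ blocks. Then $\operatorname{dist}(w^\circ,\mathcal K)\ge\rho^{T+1+\max_nD_n}$, and $\Lambda$ does not depend on $T$. Lemma 2 gives the lower bound. ∎
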